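\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Area--Perimeter Constants for Covering Tours\\ on a Connected Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the covering path problem with $l_1$ coverage radius $k$ on a connected grid of area $A$ and perimeter $P$. Zeng, Smilowitz and Chopra placed the minimum cost between $\sigma(A-2k^2)$ and $2\sigma(A+16kP+32k^2)$, where $\sigma$ is the optimal cost per unit area. We prove the upper bound $\sigma(A+2kP+2k^2)$ for every connected grid, with or without holes, even when the path must return to its start. For such closed tours, none of the three constants can be lowered in a bound valid for all radii and cost weights. For open paths the first and third constants are optimal in the same sense, and the best perimeter constant lies between $3/2$ and $2$.
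\end{abstract}

\section{Introduction}\label{sec:intro}

In the covering path problem (CPP), a vehicle must stop within a given distance of every point of a region, and it pays both for travel and for each stop. The problem goes back to Current \cite{current}; see also \cite{CS}. With school bus routing in mind, Zeng, Chopra and Smilowitz \cite{rect} solved it asymptotically on large rectangles under the $l_1$ metric. In \cite{general} the same authors bounded the cost on a general grid by its area and perimeter. This paper improves that bound and, for closed tours, finds the best constants in it.

We use the model of \cite{general}, together with its closed version.

\begin{definition}[Grid]
A grid is a finite nonempty union of closed unit squares with integer corners. Its area is denoted by $A$. Its perimeter, which includes the boundaries of its holes, is denoted by $P$.
\end{definition}

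\begin{definition}[Covering path and covering tour]
Fix $k,\alpha,\beta>0$. A point $v$ covers a point $p$ if $\|v-p\|_1\le k$. A covering path of $G$ is a sequence of stops $v_1,\dots,v_T\in G$ such that each point of $G$ is covered by a stop. Its length is $L=\sum_{i<T}\|v_{i+1}-v_i\|_1$ and its cost is $\alpha L+\beta T$. A covering tour is defined in the same way, with $\|v_1-v_T\|_1$ added to $L$.
\end{definition}

Thus stops must lie in $G$, while travel between them is unrestricted. An upper bound for tours is also an upper bound for paths. We assume that $G$ is connected, where contact at a corner counts as a connection. Two unit squares far apart show that no upper bound in terms of $A$ and $P$ holds without this assumption.

We recall the earlier construction. For $d\in(0,2k]$, the pattern of \cite{rect} uses vertical lines, called \emph{traversals}, at spacing $2k-d/2$. Each traversal carries stops at spacing $d$, staggered against those of its neighbors. Let $\sigma$ be the cost per unit area of this pattern for the best $d$. In \cite{general}, extra stops are placed on the boundary and a spanning tree is doubled to obtain a closed tour. The resulting bound is
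\begin{equation}\label{eq:old}
2\sigma(A+16kP+32k^2),
\end{equation}
and the leading factor $2$ is removed there for paths on orthogonally convex grids. We show that every connected grid has a covering tour of cost at most
\begin{equation}\label{eq:new}
\sigma(A+2kP+2k^2).
\end{equation}
This improves the convex case as well as the general one.

The closest other work concerns lawn mowing and milling. Arkin, Fekete and Mitchell \cite{AFM} combine parallel strips, a boundary tour and a matching along the boundary into an Eulerian graph. We borrow their idea of correcting parity near the boundary, so that the strips need not be doubled. Used directly, however, it spends up to $3P/2$ in length on the boundary, whereas \eqref{eq:new} allows only about $P$ when stops are cheap. Most of our argument serves to close this gap. Fekete, Mitchell and Schmidt \cite{FMS} add stop costs to lawn mowing and milling. They obtain constant-factor approximations and, for grid polygons with a fixed ratio of the two costs, approximation schemes. These guarantees are relative to the optimum and do not determine its value. Icking et al.\ \cite{IKKL} visit all cells of a grid without holes in $A+P/2-3$ steps, in a model with no stop cost or coverage radius. Fan \cite{fan} recovers the constant $\sigma$ for dense random demand in a square. We know of no earlier improvement of \eqref{eq:old}.

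Section \ref{sec:lower} gives the conditions that the constants in any bound of this form must satisfy. Section \ref{sec:upper} proves \eqref{eq:new}, which meets the conditions for tours with equality. Section \ref{sec:conclusion} describes what remains open.

\section{Cost Lower Bounds}\label{sec:lower}

Put
\begin{equation}\label{eq:sigma}
\sigma=\frac{\big(\sqrt{\beta}+\sqrt{\beta+4\alpha k}\,\big)^2}{8k^2},\qquad
h=\sqrt{\frac{\beta}{2\sigma}},\qquad w=2k-h .
\end{equation}
Since $\sqrt{2\sigma}$ is a root of $ks^2-\sqrt\beta\,s-\alpha=0$, we have
\begin{equation}\label{eq:prices}
\alpha=2\sigma(k-h)=\sigma(w-h),\qquad \beta=2\sigma h^2,\qquad 0<h<k<w<2k .
\end{equation}
With $f(d)=d(2k-d/2)$, these relations give $\alpha d+\beta-\sigma f(d)=\sigma(d-2h)^2/2$. Hence $\sigma=\min_{0<d\le 2k}(\alpha d+\beta)/f(d)$, which is the constant of \cite{general}. The optimal stop spacing is $2h$ and the optimal traversal spacing is $w$.

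\begin{proposition}[{\cite[Proposition 1]{general}}]\label{prop:lower}
Every covering path of a grid of area $A$ costs at least $\sigma(A-2k^2)$.
\end{proposition}

This controls the coefficient of the area. Small grids and thin grids control the other two.

\begin{theorem}\label{thm:necessary}
Let $c_0,c_1,c_2\ge0$. Suppose that for all $\alpha,\beta,k>0$, every connected grid has a covering path of cost at most
\begin{equation}\label{eq:form}
\sigma(c_0A+c_1kP+c_2k^2).
\end{equation}
Then $c_0\ge1$, $c_1\ge 3/2$ and $c_2\ge2$. If the same hypothesis holds for covering tours, then also $c_1\ge2$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:lower}, applied to $n\times n$ squares with $n\to\infty$, gives $c_0\ge1$.

Next take a unit square with $\beta=1$ and $\alpha=k^{-2}$, and let $k\to\infty$. The cost is at least $1$. By \eqref{eq:sigma}, $\sigma k^2\to1/2$, so \eqref{eq:form} tends to $c_2/2$. Hence $c_2\ge2$.

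For $c_1$ take $\alpha=\beta=1$, so that $\sigma k\to1/2$ and $\sigma\to0$ as $k\to\infty$. The cross from \cite{general}, with four arms of $n$ squares each, has $A=4n+1$ and $P=8n+4$. The midpoints of its four ends are pairwise more than $2n$ apart, so a covering path has length at least $3(2n-2k)$. Letting $n\to\infty$ gives $6\le\sigma(4c_0+8c_1k)$, and then $k\to\infty$ gives $c_1\ge3/2$. A covering tour of $[0,n]\times[0,1]$ has length at least $2(n-2k)$. Here $A=n$ and $P=2n+2$, so the same limits give $2\le\sigma(c_0+2c_1k)$ and then $c_1\ge2$.
\end{proof}

\section{Cost Upper Bound for a Connected Grid}\label{sec:upper}

The following is our main result.

\begin{theorem}\label{thm:main}
For all $\alpha,\beta,k>0$, every connected grid of area $A$ and perimeter $P$ has a covering tour, and hence a covering path, of cost at most
\[
\sigma(A+2kP)+\beta\ \le\ \sigma(A+2kP+2k^2).
\]
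\end{theorem}

\begin{corollary}\label{cor}
\begin{enumerate}[(a)]
\item For $c_0,c_1,c_2\ge0$, the expression \eqref{eq:form} bounds the minimum tour cost for all connected grids and all $\alpha,\beta,k>0$ if and only if $c_0\ge1$, $c_1\ge2$ and $c_2\ge2$.
\item Let $0<\varepsilon\le1$. On a connected grid with $kP\le\varepsilon A/3$, the path and the tour of Theorem \ref{thm:main} cost at most $1+\varepsilon$ times the optimum.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) combines Theorems \ref{thm:necessary} and \ref{thm:main}. In (b), the inequality $P\ge4\sqrt A$ gives $2k^2\le\varepsilon^2A/72$. By Proposition \ref{prop:lower} the ratio is at most $(1+2\varepsilon/3+\varepsilon^2/72)/(1-\varepsilon^2/72)\le1+\varepsilon$.
\end{proof}

To prove Theorem \ref{thm:main} we shift the optimal pattern at random. Section \ref{sec:stops} isolates a property of a closed walk that allows a small covering set of stops to be chosen on it. Section \ref{sec:narrow} constructs a walk for a narrow polygon next to a traversal. This walk turns back before the end of each dead end and so uses less length than the perimeter. Section \ref{sec:path} joins such walks and shows that, on average, the length saved pays for all the connections.

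We fix some conventions. A \emph{polygon} is a compact connected region bounded by finitely many pairwise disjoint simple closed rectilinear curves. It is \emph{simple} if there is only one such curve. We write $\ell(Y)$ for the perimeter of a polygon $Y$ and $\delta(Y)$ for its \emph{width}, the length of its projection on the $x$-axis. The area of a set $Y$ is $|Y|$, and its number of connected components is $\kappa(Y)$. All curves and walks are rectilinear. The coordinates of a point $p$ are $(x_p,y_p)$, and $t^+=\max(t,0)$.

In Sections \ref{sec:stops}--\ref{sec:path}, $G$ is a polygon of area $A$, perimeter $P$ and width at least $w$; its vertices need not be integral. Section \ref{sec:proof} reduces the theorem to this case. Choose $u$ uniformly in $[0,2w)\times[0,2h)$. The \emph{traversals} are the lines $x=x_u+iw$, and the \emph{centers} are the points $u+(iw,jh)$ with $i+j$ even $(i,j\in\mathbb Z)$. A \emph{chord} is a component of the intersection of $G$ with a traversal. Almost surely no vertex of $G$ is at distance $0$ or $k$ from a traversal, and we assume this. When working on one side of a traversal we use \emph{local coordinates}, obtained by a translation and possibly a reflection, in which the traversal is $x=0$ and that side is $x\ge0$.

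\subsection{Stop Selection}\label{sec:stops}

\begin{definition}[Admissible walk]\label{def:adm}
A closed walk $\Gamma$ is admissible if it contains every chord and has the following property. On either side of any traversal, every connected set $J\subseteq G\cap\{0\le x\le k\}$, in local coordinates, satisfies at least one of these conditions:
\begin{enumerate}[(A)]
\item one point of $\Gamma\cap G$ covers all of $J$;
\item for each $p\in J$ there are $q\in J$ and $g\in\Gamma\cap G$ with $y_g=y_q$ and $|y_p-y_g|\le x_g\le x_q$.
\end{enumerate}
\end{definition}

Let $H=\{|x|+|y|\le k,\ |y|\le h\}$, a hexagon of area $2hw$. Its translates $c+H$ by the centers $c$ cover the plane. Indeed, each point lies in a $w\times h$ rectangle with two centers as opposite corners, and its distances to them add up to $w+h=2k$.

The lines $y=\pm x$ divide $H$ into four closed convex \emph{sectors}: left, right, top and bottom. They lie in the four diamonds of radius $k/2$ used in \cite{general}. Each sector therefore has $l_1$ diameter at most $k$ and is covered by any one of its points.

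\begin{proposition}\label{prop:cover}
Let $\Gamma$ be admissible, let $c$ be a center and let $S$ be a sector. Then each component $J$ of $G\cap(c+S)$ is covered by a single point of $\Gamma\cap G$.
\end{proposition}

\begin{proof}
Put $c$ at the origin. We may assume that $\Gamma\cap G$ misses $S$. Then $J$ meets no chord, so after a reflection $J\subseteq\{0<x\le k\}$. We may also assume that (B) holds.

A point $g$ given by (B) satisfies $y_g=y_q$ and $0\le x_g\le x_q$ for some $q\in S$. So $g\in H$, and $g$ would lie in $S$ if $S$ were the top or bottom sector. Hence $S$ is the right sector, and $x_g<|y_g|$ because $g\notin S$. From $|y_p-y_g|\le x_g$ we see that $y_p$ is nonzero and has the sign of $y_g$. As $J$ is connected, this sign is the same for all $p\in J$. By symmetry suppose that it is positive.

Let $(x^*,y^*)$ minimize $y-x$ over the nonempty compact set $\Gamma\cap G\cap H\cap\{0\le x\le y\}$. For each $p\in J$ and its point $g$,
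\[
y_p\ \ge\ y_g-x_g\ \ge\ y^*-x^*\ \ge\ 0 .
\]
The distance from $p$ to $(x^*,y^*)$ equals
\[
\max\big\{\,|(x_p+y_p)-(x^*+y^*)|,\ |(x_p-y_p)+(y^*-x^*)|\,\big\}.
\]
The first term is at most $k$ because $x_p+y_p$ and $x^*+y^*$ both lie in $[0,k]$. In the second term both summands are nonnegative, and their sum is at most $x_p\le k$.
\end{proof}

Given an admissible walk, we select as stops all centers in $G$. For each center $c\notin G$ and each sector $S$, we select one more stop for each component of $G\cap(c+S)$, using Proposition \ref{prop:cover}. These stops lie in $\Gamma\cap G$ and cover $G$. Their number is at most
\[
\overline T=\#\{\text{centers in }G\}+\sum_{\text{centers }c\notin G}\ \sum_S\kappa\big(G\cap(c+S)\big).
\]
We estimate $\overline T$ by the translative form of Blaschke's kinematic formula. This is a classical way of counting lattice cells; see \cite{santalo}, and \cite{GCH} for recent area--perimeter bounds on coverings of convex sets.

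\begin{proposition}\label{prop:count}
$\displaystyle \E\,\overline T\le\frac{A+2kP}{2hw}+1$.
\end{proposition}

\begin{proof}
Fix a sector $S$, with horizontal and vertical extents $s_x,s_y\le k$. Let $\chi$ be the Euler characteristic. For any finite union $Y$ of closed axis-parallel rectangles, possibly degenerate,
\[
\int_{\mathbb R^2}\chi\big(Y\cap(c+S)\big)\,dc
=|Y|+s_x\!\int\chi(Y\cap\{y=t\})\,dt+s_y\!\int\chi(Y\cap\{x=t\})\,dt+|S|\,\chi(Y).
\]
Indeed, for one rectangle both sides equal the area of the Minkowski sum $Y+(-S)$, and both sides obey inclusion--exclusion. For $Y=G$ the two integrals on the right add up to $P/2$, and $\chi(G)=1-m$, where $m$ is the number of holes.

The difference $\kappa-\chi$ for $G\cap(c+S)$ is the number of holes of this set. As $S$ is convex, each such hole is a hole of $G$ contained in $c+S$. A given hole of $G$ is contained in $c+S$ for a set of $c$ of area at most $|S|$. Therefore
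\[
\int_{\mathbb R^2}\kappa\big(G\cap(c+S)\big)\,dc\le A+\frac{kP}{2}+(1-m)|S|+m|S|=A+\frac{kP}2+|S|.
\]
Since $0\in S$, the integrand is at least $1$ for $c\in G$. The integral over $c\notin G$ is thus at most $kP/2+|S|$, and the four sectors together give at most $2kP+2hw$. The centers form a uniformly shifted lattice of density $1/(2hw)$, so $\E\,\overline T\le(A+2kP+2hw)/(2hw)$.
\end{proof}

\subsection{A Walk for a Narrow Polygon}\label{sec:narrow}

\begin{lemma}\label{lem:diam}
Any two points of a simple polygon $X$ are joined in $X$ by a curve of length at most $\ell(X)/2$.
\end{lemma}

\begin{proof}
If one of the points is interior, cut $X$ in two along a horizontal segment through it, and keep a part containing the other point. The perimeter does not increase, because the cut is no longer than the discarded boundary arc. After at most two cuts both points are on the boundary. Take the shorter boundary arc between them.
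\end{proof}

Let $Y$ be a simple polygon in the strip $0\le x\le k$. For a polygon $X\subseteq Y$, let $\xi(X)$ be the largest $x$-coordinate in $X$. A \emph{pocket} of $Y$ is a simple polygon $X\subseteq Y$ with a distinguished horizontal edge $[a,b]\times\{y\}$, called its \emph{window}, such that $(a,y)\in\partial Y$ and $X$ meets the closure of $Y\setminus X$ only in the window. Define
\[
\varphi(X)=\tfrac12\ell(X)-\xi(X)+a .
\]
We will spend length at most $2\varphi(X)$ on the pocket. Half the perimeter of $X$ is at least its height plus its width, so
\begin{equation}\label{eq:height}
\varphi(X)\ge|y_p-y|+(a-x_p)^+\qquad\text{for all }p\in X .
\end{equation}

\begin{lemma}\label{lem:walk}
Let $z\in Y$, and let $(a_0,y_z)$ be the left end of the maximal horizontal segment of $Y$ through $z$. There is a walk $\Omega$ from $(a_0,y_z)$ to $(0,y_z)$ of length at most
\[
a_0+\big(\ell(Y)-2\xi(Y)\big)^+,
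\]
together with a finite family of pockets, called terminal, with the following properties.
\begin{enumerate}[(i)]
\item Each point of $Y$ outside the terminal pockets is the right end of a horizontal segment in $Y$, possibly of length zero, whose left end is on $\Omega$.
\item Each terminal pocket $X$, with window $[a,b]\times\{y\}$, has an anchor: a point $(s,y)\in\Omega$ with $\varphi(X)\le s\le a$ and $[s,a]\times\{y\}\subseteq Y$.
\item $\Omega$ runs at least twice over every part of each edge of $Y$ on the line $x=0$.
\item Every point of the segment $[s,a]\times\{y\}$ in (ii) covers $X$. Every point of $Y$ is joined to $\Omega$ by a curve in $Y$ of length at most $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Decomposition.} Call a maximal horizontal segment of $Y$ a \emph{level} if it contains $z$ or a vertex of $Y$. The levels cut $Y$ into rectangles whose vertical sides lie on $\partial Y$. Since $Y$ is simple, the incidence graph of levels and rectangles is a tree. Root it at the level through $z$. Each rectangle, together with its descendants, forms a pocket whose window is the side of the rectangle on the parent level.

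Consider such a pocket $X$. Let $t$ be the height of its first rectangle, and let $I$ be the level on the far side of that rectangle, with $x$-range $[a',b']$. Let $X_1,\dots,X_n$, where $n\ge0$, be the pockets formed by the children of $I$, with window ranges $[a_i,b_i]$. All but finitely many points of $I$ are adjacent to one or two rectangles, and they are boundary points exactly when that number is one. Counting boundary length gives
\[
\ell(X)=2t+2(b'-a')+\sum_i\big(\ell(X_i)-2(b_i-a_i)\big).
\]
Also $\xi(X)\le b'+\sum_i(\xi(X_i)-b_i)$, because $b_i\le b'$ and $b_i\le\xi(X_i)$. Hence
\begin{equation}\label{eq:super}
\tfrac12\ell(X)-\xi(X)\ \ge\ t-a'+\sum_i\varphi(X_i).
\end{equation}
The same count proves \eqref{eq:super} for $X=Y$, with $t=0$ and $I$ the root level.

We now define two mutually recursive procedures.
\begin{itemize}
\item For a level with left end $(a',y')$ and child pockets $X_i$, the first returns a walk from $(a',y')$ to $(0,y')$ of length at most $\max\{a',\,2\sum_i\varphi(X_i)-a'\}$.
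\item For a pocket $X$ with window $[a,b]\times\{y\}$, the second returns a closed walk from $(0,y)$ of length at most $2\varphi(X)$. This walk begins with the horizontal move to $(\min\{a,\varphi(X)\},y)$.
\end{itemize}

\emph{Procedure for a level.} Declare each child with $\varphi(X_i)\le a'$ terminal, with anchor $(a',y')$. If there are no other children, go straight to $(0,y')$. Otherwise concatenate the closed walks of the other children. The first of these starts by moving right at least as far as $(a',y')$, and we delete this initial part of length $a'$. The length bound follows.

\emph{Procedure for a pocket.} Write $\varphi=\varphi(X)$, and let $t$, $I$, $a'$ and $X_i$ be as in the decomposition.

\emph{Case 1: $\varphi\le a$.} Go to $(\varphi,y)$ and return. Declare $X$ terminal, with anchor $(\varphi,y)$. This point lies on the parent level, since the procedure is called only when $\varphi$ exceeds the $x$-coordinate of the left end of that level.

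\emph{Case 2: $a<\varphi<a+t$.} Go to $(a,y)$ and follow the left side of the rectangle for distance $\varphi-a$. Then move horizontally to $x=0$ and return along that line. The length is $2\varphi$. Removing the part of the rectangle that has been passed leaves a pocket $X'$ with $\ell(X')=\ell(X)-2(\varphi-a)$ and $\xi(X')=\xi(X)$, so $\varphi(X')=a$. Declare $X'$ terminal, with the left end of its window as anchor.

\emph{Case 3: $\varphi\ge a+t$.} Go to $(a,y)$, follow the whole left side of the rectangle, and move to the left end of $I$. Run the procedure for $I$, and return to $(0,y)$ along $x=0$. By \eqref{eq:super}, the length is at most
\[
2a+2t-a'+\max\Big\{a',\,2\sum_i\varphi(X_i)-a'\Big\}
=2\max\Big\{a+t,\ a+t-a'+\sum_i\varphi(X_i)\Big\}\le2\varphi .
\]

\emph{Verification.} Let $\Omega$ be the walk for the root level. Its length bound follows from \eqref{eq:super} for $Y$. It visits the left end of each processed level and the left side of each passed part of a rectangle. The rest of $Y$ lies in terminal pockets. This gives (i), and (ii) holds by construction.

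A terminal pocket has $\varphi\le a$, so by \eqref{eq:height} it contains no vertical segment on $x=0$. Also $\varphi\ge t$ by \eqref{eq:height}, so Case 2 never occurs with $a=0$. Thus every rectangle whose left side is on $x=0$ is handled by Case 3, which runs over that side in both directions. This proves (iii).

By Lemma \ref{lem:diam}, any point of $[s,a]\times\{y\}$ is joined in $Y$ to any point of $X$ by a curve of length at most $a-\varphi(X)+\ell(X)/2=\xi(X)\le k$. The segments in (i) also have length at most $k$. This proves (iv).
\end{proof}

\subsection{Path Generation}\label{sec:path}

We group the traversals in pairs. Measuring $x$ from $x_u$, call $2jw\le x\le(2j+1)w$ a \emph{band}. The two closed strips of width $k$ adjoining it are its \emph{margins}, and a band with its margins is a \emph{column}. Columns have width $w+2k$ and period $2w$. Since $k<w<2k$, they cover the plane, and a point in two columns lies in a margin of each. In a margin we use the local coordinates of the traversal that separates it from its band.

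The components of the intersection of $G$ with a band, a margin or a column are polygons. We call them \emph{band components}, \emph{margin components} and \emph{pieces}, respectively. As $G$ is connected and has width greater than $k$, a margin component $R$ touches at least one side of its margin. We call $R$
\begin{itemize}
\item \emph{inner} if it touches only $x=0$;
\item \emph{outer} if it touches only $x=k$;
\item \emph{spanning} if it touches both.
\end{itemize}
An outer component is a piece by itself. Every other piece contains a chord and is called a \emph{main} piece. A main piece exists because $\delta(G)\ge w$.

For a margin component $R$, let $\lambda(R)$ be the total length of its chords, and let $\widehat R$ be the simple polygon obtained by filling its holes. These holes are holes of $G$, since $G$ is connected. Let $G^+$ be the union of $G$ and all the sets $\widehat R$. We build $\Gamma$ in three steps, regarding closed walks as connected multigraphs with even degrees.

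\medskip\noindent\textbf{Step 1: a closed walk for each main piece.}
Take the exterior boundary of each band component of the piece. For each of its margin components $R$, apply Lemma \ref{lem:walk} to $\widehat R$ with $z$ on a chord. Then $a_0=0$ and $\xi(\widehat R)=\delta(R)$, so we get a closed walk of length at most $\ell(\widehat R)-2\delta(R)$.

The components of the piece are linked through chords. Each chord appears once in the boundary of a band component and at least twice in the walk of a margin component. Delete two copies of each chord. This changes neither the underlying point set nor the parity of any degree. The result is one closed walk containing all chords of the piece, to which $R$ contributes length at most
\begin{equation}\label{eq:maincost}
\ell(\widehat R)-2\lambda(R)-2\delta(R).
\end{equation}

\noindent\textbf{Step 2: joining the pieces.}
Order the pieces so that the first is main and each later piece meets an earlier one. Start with the walk of the first piece and add the others in order, maintaining the following invariant.
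\begin{quote}
Each point of each margin component of the pieces added so far is joined to the current walk by a curve in $G^+$ of length at most $k$.
\end{quote}
For every component to which we apply Lemma \ref{lem:walk}, this follows from part (iv). Let $z$ be a point common to the next piece and an earlier one. It lies in a margin component of each. In particular, there is a curve $\pi$ in $G^+$ of length at most $k$ from the current walk to $z$.

\emph{(a) The piece is main.} Its walk is also within distance $k$ of $z$. Join the two walks by a doubled curve, adding length at most $4k$.

\emph{(b) The piece is an outer component $R$ with $\ell(\widehat R)\ge2k$.} Apply Lemma \ref{lem:walk} to $\widehat R$ and $z$. As $\xi(\widehat R)=k$, the walk has length at most $a_0+\ell(\widehat R)-2k$. Let $\mu=k-\delta(R)$ be the least $x$-coordinate in $R$, and project the walk by $(x,y)\mapsto(\max\{x,\mu\},y)$. This fixes $\widehat R$ pointwise, so (i), (ii) and (iv) remain true. It shortens the walk by at least $\mu$, since the walk ran from $x=a_0\ge\mu$ to $x=0$. Connect both ends horizontally to $z$, and add two copies of $\pi$. The total added length is at most
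\[
\big(a_0+\ell(\widehat R)-2k-\mu\big)+(x_z-a_0)+(x_z-\mu)+2k\ \le\ \ell(\widehat R)+2\delta(R).
\]

\emph{(c) The piece is an outer component $R$ with $\ell(\widehat R)<2k$.} Add two copies of the initial part of $\pi$ of length $\ell(\widehat R)/2$, or of all of $\pi$ if it is shorter. The added length is at most $\ell(\widehat R)$. The remaining part $\pi_R$ of $\pi$ has length at most $k-\ell(\widehat R)/2$. By Lemma \ref{lem:diam} the invariant holds for $R$, and every point of $\pi_R$ covers $R$.

\medskip\noindent\textbf{Step 3: holes.}
For each hole of a margin component that the walk enters, add the boundary of that hole. The walk contains points of $G$, so it meets this boundary and remains connected. Call the result $\Gamma$. It has the following property:
\begin{equation}\label{eq:first}
\text{if a curve in $G^+$ starts on $\Gamma$ and ends in $G$, then its first point in $G$ lies on $\Gamma$.}
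\end{equation}

\begin{proposition}\label{prop:adm}
The closed walk $\Gamma$ is admissible.
\end{proposition}

\begin{proof}
It contains every chord by Step 1. Let $J$ be as in Definition \ref{def:adm}. Since $k<w$, the set $J$ lies in one band component or in one margin component. In a band component, moving from $p\in J$ horizontally toward the traversal, we meet the exterior boundary at a point $g\in\Gamma\cap G$. So (B) holds with $q=p$.

Now let $J$ lie in a margin component $R$. If $R$ was treated in case (c), the first point of $\pi_R$ in $G$ gives (A), by \eqref{eq:first}. Otherwise Lemma \ref{lem:walk} was applied to $\widehat R$. For a terminal pocket $X$, the segment from its anchor to the left end $(a,y)$ of its window ends on $\partial\widehat R\subseteq G$. Let $g_X$ be the first point of this segment in $G$. Then $g_X\in\Gamma$ by \eqref{eq:first}, and $g_X$ covers $X$ by Lemma \ref{lem:walk}(iv). So (A) holds if $J$ lies in a terminal pocket.

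Suppose that it does not, and let $p\in J$. If $p$ is in a terminal pocket $X$, then the connected set $J$ meets the window of $X$ at some point $q$. With $g=g_X$, inequality \eqref{eq:height} gives
\[
|y_p-y_g|\le\varphi(X)\le x_g\le a\le x_q .
\]
If $p$ is in no terminal pocket, take $q=p$ and let $g$ be the leftmost point of $G$ on the segment of Lemma \ref{lem:walk}(i). It lies on $\Gamma$ by \eqref{eq:first}. Thus (B) holds.
\end{proof}

To compare the connection costs in Step 2 with the savings in \eqref{eq:maincost}, we count components in strips of different widths. Write $G[s,t]=G\cap\{s\le x\le t\}$ and
\[
C(r)=\int_{\mathbb R}\kappa\big(G[t-r,t]\big)\,dt .
\]

\begin{lemma}\label{lem:strips}
$C(r+\Delta)-C(r)\le\Delta$ for all $r,\Delta>0$.
\end{lemma}

\begin{proof}
Let $K(t)=\kappa(G\cap\{x\le t\})$. Form a bipartite multigraph whose vertices are the components of $G[t-r,t]$ and of $G[t,t+\Delta]$, with one edge for each component of $G[t,t]$. If a spanning forest of it has $\rho$ edges, then
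\[
\kappa\big(G[t-r,t+\Delta]\big)-\kappa\big(G[t-r,t]\big)=\kappa\big(G[t,t+\Delta]\big)-\rho .
\]
Replacing $G[t-r,t]$ by $G\cap\{x\le t\}$ only identifies some vertices and adds isolated ones. This cannot increase $\rho$. So the left side is at most $K(t+\Delta)-K(t)$. The bounded function $K$ equals $0$ for small $t$ and, as $G$ is connected, equals $1$ for large $t$. Hence $\int(K(t+\Delta)-K(t))\,dt=\Delta$, and integration over $t$ gives the claim.
\end{proof}

Let $N$ be the number of pieces, and let $N_{\rm in}$, $N_{\rm out}$ and $N_{\rm sp}$ count the inner, outer and spanning components. There are $N-N_{\rm out}$ main pieces. Step 3 adds at most $\ell(R)-\ell(\widehat R)$ for each margin component $R$. Adding up the three steps, the length of $\Gamma$ is at most $\overline L=L_1+L_2+L_3$, where
\begin{align*}
L_1&=\sum_{\text{band components }B}\ell(B)+\sum_{\text{margin components }R}\big(\ell(R)-2\lambda(R)\big),\\
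L_2&=2\sum_{R\text{ outer}}\delta(R)-2\sum_{R\text{ inner}}\delta(R),\\
L_3&=4k(N-N_{\rm out}-1)-2kN_{\rm sp}.
\end{align*}

\begin{proposition}\label{prop:length}
$\displaystyle \E\,\overline L\le\frac Aw+\Big(\frac12+\frac kw\Big)P$.
\end{proposition}

\begin{proof}
The boundaries of the band components consist of the chords, of expected total length $A/w$, and the part of $\partial G$ in the bands, of expected length $P/2$.

In a margin component $R$, the vertical edges with $R$ on their right have the same total length as those with $R$ on their left. In local coordinates, the former consist of the chords and the vertical parts of $\partial G$ whose outward normal points toward the traversal. Thus $\ell(R)-2\lambda(R)$ is the length of the horizontal part of $\partial G$ in $R$, plus twice the length of these vertical parts. A fixed point lies in a left margin with probability $k/(2w)$, and likewise in a right margin. A horizontal boundary point has weight $1$ in both kinds of margin. A vertical boundary point has weight $2$ in one kind and $0$ in the other. Hence
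\[
\E L_1=\frac Aw+\frac P2+\frac kw P .
\]

The left margins and the right margins each form a family of strips of width $k$ and period $2w$ with uniform phase. A component of $G[t-k,t]$ touching exactly one side is inner when the strip is a margin of one kind, and outer when it is a margin of the other kind. Therefore $\E L_2=0$ and $\E N_{\rm in}=\E N_{\rm out}$.

Finally, $\E N=C(w+2k)/(2w)$ and $\E(N_{\rm in}+N_{\rm out}+N_{\rm sp})=2C(k)/(2w)$. By Lemma \ref{lem:strips} and $k<w$,
\begin{align*}
\E L_3&=4k(\E N-1)-2k\,\E(N_{\rm in}+N_{\rm out}+N_{\rm sp})\\
&=4k\Big(\frac{C(w+2k)-C(k)}{2w}-1\Big)\le4k\Big(\frac{w+k}{2w}-1\Big)\le0 .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

First let $G$ be a polygon of width at least $w$. By Proposition \ref{prop:adm}, the stops of Section \ref{sec:stops} can be chosen on $\Gamma$. Visiting them in their order along $\Gamma$ gives a covering tour of cost at most $\alpha\overline L+\beta\overline T$. Propositions \ref{prop:count} and \ref{prop:length}, with \eqref{eq:prices} and $w=2k-h$, give
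\begin{align*}
\E\big(\alpha\overline L+\beta\overline T\big)
&\le\sigma(w-h)\Big(\frac Aw+\frac{w+2k}{2w}P\Big)+\frac{\sigma h}{w}(A+2kP)+\beta\\
&=\sigma A+\sigma\Big(2k-\frac{h(k-h)}{w}\Big)P+\beta\ \le\ \sigma(A+2kP)+\beta .
\end{align*}
So some shift $u$ gives a tour within this bound.

Next let $G$ be a polygon of width less than $w$. Every point of $G$ is within horizontal distance $w/2$ of the exterior boundary. Place at most $P/h+1$ stops around that boundary, with gaps of at most $h$. They cover $G$, since $w/2+h/2=k$. By \eqref{eq:prices} the tour costs at most
\[
(\alpha+\beta/h)P+\beta=2\sigma kP+\beta .
\]

Finally let $G$ be a connected grid, whose boundary may touch itself at corners. For $0<\eta<1/2$ the set $G_\eta=G+[-\eta,\eta]^2$ is a polygon, and its area and perimeter tend to $A$ and $P$ as $\eta\to0$. The tours just constructed for $G_\eta$ have bounded cost and hence a bounded number of stops. Along a sequence $\eta\to0$, the number of stops is constant and each stop converges. The limit points lie in $G$ and cover $G$, and the limit tour costs at most $\sigma(A+2kP)+\beta$. Removing repeated stops does not increase the cost. Since $\beta=2\sigma h^2\le2\sigma k^2$, the theorem follows. \qed

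\section{Conclusion and Discussion}\label{sec:conclusion}

On every connected grid, the minimum costs of a covering path and of a covering tour both lie between $\sigma(A-2k^2)$ and $\sigma(A+2kP+2k^2)$. The estimate $\sigma A$ therefore has relative error $O(kP/A)$ as $kP/A\to0$, for connected service areas of any shape. No convexity is needed, and an excluded walking zone enters the bound only through the area it removes and the perimeter it adds.

Two questions remain. First, for open paths we have determined the best uniform perimeter constant only up to the interval $[3/2,2]$. Second, the constants in Corollary \ref{cor}(a) are optimal for a bound that holds for all $\alpha$, $\beta$ and $k$ at once. They need not be optimal for a fixed choice of these parameters, and we do not know the best perimeter coefficient as a function of them.

\end{document}
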